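# How many mesh nodes does density estimation over complicated domains need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Laplacian-penalized likelihood density estimator of Ferraccioli et al. (2021), discretized by linear finite elements on a quasi-uniform mesh with $K$ nodes. The true log-density has square integrable Laplacian and zero normal derivative. The domain ranges over polygons, with any number of vertices, that satisfy a uniform John condition and are simply connected at a fixed local scale. For $n$ observations and $K\asymp n^\gamma$, we determine the worst-case exponent of the rate of convergence for every $\gamma>0$. The optimal rate $n^{-2/3}$ holds when $\gamma$ exceeds a threshold $\gamma_*$. Below the threshold it fails on suitable sequences of polygons, for every such mesh and every smoothing parameter. The threshold is $\gamma_*=1/6+1/(3\kappa_*)$, where $\kappa_*+\mathsf B(-\kappa_*)=1$ and $\mathsf B$ is the universal integral means spectrum of conformal maps. Known bounds on $\mathsf B$ give $0.522<\gamma_*<0.570$. On a single polygon with largest angle $\omega>\pi$, the threshold is $1/6+\omega/(6\pi)$.

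**Keywords:** differential regularization; finite elements; pollution effect; John domains; integral means spectrum.

## 1 Introduction

Spatial data are often confined to regions bounded by coastlines or cut by rivers. Ferraccioli et al. (2021) estimate a density on such a region by penalizing the Laplacian of its logarithm, and call the method DE-PDE. Their error bound is $n^{-1}\lambda^{-1/2}+\lambda$, which has order $n^{-2/3}$ for the best smoothing parameter $\lambda$. This bound concerns an infinite dimensional minimization problem, whereas the estimate is computed on a triangulation with $K$ nodes. The authors suggest a regular mesh with $K$ somewhat larger than $n$, and report a computing time that grows like $K^2$. We ask how far $K$ can be reduced.

The theory of penalized splines suggests that $K$ need only match the effective dimension of the problem, here $n^{1/3}$. See Claeskens et al. (2009), Huang and Su (2021) and, for triangulations, Lai and Wang (2013). These works assume that the target is smooth up to the boundary. Azzimonti et al. (2014) and Arnone et al. (2022) give upper bounds for finite element regression with differential regularization on a fixed domain. Bertin et al. (2023) and Bertin and Klutchnikoff (2026) treat very irregular domains, for pointwise estimation by local polynomials. We know of no sharp result on the number of nodes when the boundary is complicated.

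We determine the necessary number of nodes, up to a factor $n^\varepsilon$, for linear elements on quasi-uniform meshes. The log-density is assumed to satisfy the Neumann condition and to have square integrable Laplacian. The domains are John polygons that are locally simply connected. They may have arbitrarily thin and branched rivers, but no bottlenecks or small holes. On this class $n^{0.57}$ nodes always suffice for the rate $n^{-2/3}$. On the other hand, $n^{0.52}$ nodes can fail when the boundary has detail down to the mesh scale, even if an oracle selects $\lambda$. The exact threshold is a constant from the theory of conformal maps, and it exceeds the threshold of every individual polygon.

The proofs draw on ideas from two other fields. Errors made at a re-entrant corner are known to pollute a finite element solution elsewhere (Wahlbin, 1984), and we localize this effect by the superapproximation argument of Nitsche and Schatz (1974). Estimates weighted by the distance to a rough boundary appear in Davies (2000) and Gómez et al. (2026). Our extremal polygons follow the principle of fractal approximation of Carleson and Jones (1992), Carleson and Makarov (1994) and Makarov (1999). The new steps are a scale-dependent gradient estimate for the Neumann problem, matching bounds on the pollution at the smoothing scale, and a lower bound that holds for all $\lambda$ simultaneously.

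Section 2 defines the estimator. Section 3 states the results, and Section 4 discusses their scope. The appendices contain the proofs.

## 2 Density estimation with finite elements

A *polygon* is a bounded connected open set $\Omega\subset\mathbb R^2$ whose boundary consists of finitely many disjoint simple closed polygonal curves. We write $d(x)=\operatorname{dist}(x,\partial\Omega)$, and use $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$.

Let $A=-\Delta$ with Neumann conditions. Thus $u\in\mathcal D(A)$ means that $u\in H^1(\Omega)$, $Au\in L^2(\Omega)$, and
$$\int_\Omega\nabla u\cdot\nabla w=(Au,w)\qquad\text{for all }w\in H^1(\Omega).$$
Given a conforming triangulation of $\Omega$, let $V_h$ be the space of continuous piecewise linear functions. The same identity, restricted to $u,w\in V_h$, defines an operator $A_h$ on $V_h$.

Let $P_n$ be the empirical measure of $n$ independent observations from the law $P$ with density $e^{g_0}$. For $\lambda>0$, the estimator $\hat g_\lambda$ minimizes
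$$L(v)=-P_nv+\int_\Omega e^v+\lambda\|A_hv\|^2,\qquad v\in V_h.\tag{1}$$
In terms of the mass and stiffness matrices, the penalty has matrix $R_1R_0^{-1}R_1$. So (1) is the discretization in Section 4.2 of Ferraccioli et al. (2021), with the likelihood averaged over the sample and the integral evaluated exactly.

The functional is strictly convex and coercive, and its minimizer satisfies $\int e^{\hat g_\lambda}=1$. As in that paper, the loss is
$$D_{sKL}(g,g_0)=\int_\Omega(g-g_0)(e^g-e^{g_0}).$$

## 3 Theoretical properties

### 3.1 Assumptions

Fix $J\ge10$. A domain is *$J$-John* if its diameter lies in $[1/J,J]$ and it has a centre $x_0$ with the following property. Every point can be joined to $x_0$ by a curve $\Gamma$ in the domain, parametrized by arc length from that point, such that $d(\Gamma(t))\ge t/J$.

**Assumption 1.** The polygon $\Omega$ is $J$-John. In each disc of radius $1/J$, it coincides with some simply connected $J$-John polygon.

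**Assumption 2.** Each triangle of the mesh has diameter at most $h$ and contains a disc of radius $h/J$.

**Assumption 3.** The log-density $g_0$ belongs to $\mathcal D(A)$, and $\|Ag_0\|\le1$.

The second part of Assumption 1 is automatic for simply connected polygons. Any given polygon, with or without holes, satisfies Assumption 1 for some $J$, but $J$ does not bound the number of vertices. Assumption 2 gives $K\asymp h^{-2}$, so $h=n^{-\gamma/2}$ corresponds to $K\asymp n^\gamma$.

Assumption 3 implies that $g_0$ is bounded (Lemma B.1), and hence implies Assumption 1 of Ferraccioli et al. (2021). We assume nothing about the estimator itself. The usual construction with bumps in an interior disc shows that $n^{-2/3}$ cannot be improved uniformly over this class (see Tsybakov, 2009, Chapter 2).

Let $\mathcal S$ be the class of univalent functions on the unit disc $\mathbb D$ with $\psi(0)=0$ and $\psi'(0)=1$. Define
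$$\mathcal I_\delta(\psi)=\int_{\mathbb D}\big\{(1-|z|)|\psi'(z)|\big\}^{-\delta},\qquad \kappa_*=\sup\Big\{\delta>0:\ \sup_{\psi\in\mathcal S}\mathcal I_\delta(\psi)<\infty\Big\},\tag{2}$$
where the integral is with respect to area. The distortion bound $|\psi'(z)|\ge(1-|z|)/8$ gives $\kappa_*\ge1/2$. The identity map gives $\kappa_*\le1$.

For $0<\kappa<2$, put $\gamma_c(\kappa)=1/6+1/(3\kappa)$ and
$$r(\kappa,\gamma)=\begin{cases}\gamma(2+\kappa)/2,&0<\gamma\le 2/(4+\kappa),\\[2pt] (2-\kappa+2\kappa\gamma)/(4-\kappa),&2/(4+\kappa)<\gamma<\gamma_c(\kappa),\\[2pt] 2/3,&\gamma\ge\gamma_c(\kappa).\end{cases}$$
This function is continuous, and it is smaller than $2/3$ exactly when $\gamma<\gamma_c(\kappa)$. We set $\gamma_*=\gamma_c(\kappa_*)$.

### 3.2 Rate of convergence for a given number of nodes

The first theorem gives the rate that $n^\gamma$ nodes guarantee.

**Theorem 3.1.** *Fix $J$ and $\gamma,\varepsilon>0$. There is a deterministic sequence $\lambda_n$ such that, uniformly under Assumptions 1–3 with $h\le n^{-\gamma/2}$,*
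$$D_{sKL}(\hat g_{\lambda_n},g_0)=O_P\big(n^{-r(\kappa_*,\gamma)+\varepsilon}\big).$$
*If $\gamma>\gamma_*$, the choice $\lambda_n=n^{-2/3}$ gives $O_P(n^{-2/3})$.*

*Proof.* See Appendices A and B. □

The second theorem shows that the exponent cannot be improved.

**Theorem 3.2.** *Let $0<\gamma<\gamma_*$, $\varepsilon>0$ and $h=n^{-\gamma/2}$. For every sufficiently large $J$ there are simply connected $J$-John polygons $\Omega_n$, and log-densities $g_{0,n}$ satisfying Assumption 3, with the following properties. For large $n$, the polygon $\Omega_n$ admits meshes satisfying Assumption 2. For every sequence of such meshes,*
$$\Pr\Big\{\inf_{\lambda>0}D_{sKL}(\hat g_\lambda,g_{0,n})\ge n^{-r(\kappa_*,\gamma)-\varepsilon}\Big\}\to1.$$

*Proof.* See Appendix C. □

Since the infimum is inside the probability, the theorem covers cross-validation and every other rule for selecting $\lambda$.

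**Remark.** *Write $b=\lambda^{1/4}$. For $b\ge h$ and $\delta<\kappa_*$, the upper bound consists of the three terms*
$$\frac1{nb^2}+b^4+h^{2\delta}b^{2-\delta}.$$
*The first two are those of Ferraccioli et al. (2021). The third arises because the penalty spreads the error made within distance $h$ of the boundary over the larger distance $b$.*

### 3.3 Value of the threshold

The universal integral means spectrum is
$$\mathsf B(t)=\sup_\psi\ \limsup_{s\uparrow1}\frac{\log\int_0^{2\pi}|\psi'(se^{i\theta})|^t\,d\theta}{-\log(1-s)},$$
where $\psi$ ranges over bounded univalent functions on $\mathbb D$. Kayumov (2002) proves $\mathsf B(-1)\ge0.127$. Binder et al. (2026, Theorem 1.1) prove $\mathsf B(t)\le t^2/4$ for $-2\le t\le2$.

**Theorem 3.3.** *The number $\kappa_*$ is the unique positive solution of $\kappa+\mathsf B(-\kappa)=1$. Consequently $2\sqrt2-2\le\kappa_*\le0.9365$, and*
$$0.522<\gamma_*\le\frac{2+\sqrt2}6<0.570.$$

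*Proof.* See Appendix D. □

The preprint of Binder et al. (2026) is used only for these numerical bounds. The elementary inequality $\kappa_*\ge1/2$ already gives $\gamma_*\le5/6$, which justifies the choice $K\asymp n$ under our assumptions.

### 3.4 A single polygon

When the polygon does not change with $n$, only its largest angle matters.

**Theorem 3.4.** *Let $\Omega$ be a fixed polygon with largest interior angle $\omega\in(\pi,2\pi)$, and let $J$ be sufficiently large. The upper and lower bounds of Theorems 3.1 and 3.2 hold on $\Omega$, with $\kappa_*$ replaced by $2\pi/\omega$ and $\gamma_*$ replaced by $1/6+\omega/(6\pi)$. The lower bound holds for one fixed log-density satisfying Assumption 3.*

*Proof.* See Appendix E. □

For an L-shaped region the threshold is $n^{5/12}$ nodes. The exponent stays below $1/2$ on every fixed polygon, whereas $\gamma_*>1/2$.

**Remark.** *Ferraccioli et al. (2021) pose their infinite dimensional problem in $H^2(\Omega)\cap\mathcal D(A)$. On a non-convex polygon this space is smaller than $\mathcal D(A)$, because Neumann solutions are in general singular at re-entrant corners. Our lower bounds use such singular log-densities. If one also assumes $\|g_0\|_{H^2}\le C$, the proof in Appendix B applies with $|e_b|_b\le Ch$ and $\eta(b)=b^2$, and then $n^{1/3}$ nodes suffice.*

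## 4 Discussion and future research directions

Under Assumptions 1–3, a regular mesh can have far fewer nodes than there are observations. In the worst case it still needs far more than the effective dimension. With $K\asymp n^{1/3}$, the worst-case exponent is $(2+\kappa_*)/6$, which lies between $0.47$ and $0.49$.

The constant $J$ in Theorem 3.2 depends on $\gamma$ and $\varepsilon$, so we have not found the threshold for a prescribed $J$. We also do not know whether the factor $n^\varepsilon$ can be removed at $\gamma=\gamma_*$. Quadrature error and domains with many small holes are not covered.

The lower bounds do not apply to graded meshes. In our examples the loss comes from the shape of the boundary, while the density stays bounded above and below. This suggests studying meshes refined according to the boundary geometry, in addition to those refined where the data are dense.

## A Approximation near a rough boundary

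Constants $c,C>0$ may depend on $J$ and on the chosen exponents, but never on $n$, $h$ or $b$. They depend on the particular polygon only in Appendix E. We identify $\mathbb R^2$ with $\mathbb C$ and write $B(x,s)$ for a disc.

We use two forms of Koebe's theorems for a univalent function $\psi$ (Pommerenke, 1992, Chapter 1). First, $(1-|z|)|\psi'(z)|$ is comparable to the distance from $\psi(z)$ to $\partial\psi(\mathbb D)$. Second, $|\psi'|$ changes by a bounded factor over a bounded hyperbolic distance.

**Lemma A.1.** *Let $\Omega$ be a simply connected $J$-John polygon, and let $0<\delta<\kappa_*$. Let $X\in L^2(\Omega;\mathbb R^2)$, and let $f_1,f_2\in L^2(\Omega)$ vanish outside a disc of radius $b$. Suppose that*
$$\int X\cdot\nabla w=(f_1,w)\ \ \text{for }w\in H^1(\Omega),\qquad\int X\cdot\nabla^\perp w=(f_2,w)\ \ \text{for }w\in H^1_0(\Omega).$$
*Then $\int_\Omega d^{-\delta}|X|^2\le Cb^{2-\delta}(\|f_1\|^2+\|f_2\|^2)$.*

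*Proof. Step 1: scales in the disc.* Let $\psi:\mathbb D\to\Omega$ be conformal with $\psi(0)=x_0$. The John condition gives $\alpha\in(0,1]$ and $C$, depending only on $J$, such that
$$|\psi'(t'\zeta)|\le C\Big(\frac{1-t'}{1-t}\Big)^{\alpha-1}|\psi'(t\zeta)|,\qquad|\zeta|=1,\quad0\le t\le t'<1\tag{3}$$
(Pommerenke, 1992, Theorem 5.2; see Gehring et al., 1989, for the dependence of the constants).

For $0<s\le1$ put
$$z_s=(1-s)z,\qquad R(z,s)=s|\psi'(z_s)|,\qquad E(z,s)=\mathbb D\cap B(z,4s).$$
We need four properties:

- (a) $R(z,s')\le C(s'/s)^\alpha R(z,s)$ for $s'\le s$.
- (b) $R(w,s)\asymp R(z,s)$ for $w\in E(z,s)$.
- (c) The area of $\psi(E(z,s))$ is at most $CR(z,s)^2$.
- (d) $\int_{E(z,s)}(d\circ\psi)^{-\delta}\le Cs^2R(z,s)^{-\delta}$.

Property (a) follows from (3), since $(1-|z_{s'}|)/(1-|z_s|)\ge s'/s$. For $w\in E(z,s)$, the points $w_s$ and $z_s$ are at bounded hyperbolic distance. This gives (b), and also $|\psi(w_s)-\psi(z_s)|\le CR(z,s)$. By (a),
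$$|\psi(w)-\psi(w_s)|\le\int_0^sR(w,t)\frac{dt}t\le CR(w,s),$$
and (c) follows.

If $8s\le1-|z|$, then $d\circ\psi\ge cR(z,s)$ on $E(z,s)$, which gives (d). Otherwise $1-|z_s|\asymp s$, and we localize by a Koebe transform, as in Hedenmalm and Shimorin (2005). Let $M$ be an automorphism of $\mathbb D$ with $M(0)=z_s$, and let $\tilde\psi\in\mathcal S$ be the normalization of $\psi\circ M$. Then
$$d(\psi(M\zeta))\asymp R(z,s)(1-|\zeta|)|\tilde\psi'(\zeta)|,$$
and $|M'|\le Cs$ on $M^{-1}E(z,s)$. A change of variables and (2) give (d).

*Step 2: a pointwise bound.* Because $\Omega$ is simply connected, $X=\nabla u_1+\nabla^\perp u_2$, where $u_1$ solves the Neumann problem with source $f_1$ and $u_2$ solves the Dirichlet problem with source $f_2$. The functions $u_i\circ\psi$ solve the corresponding problems on $\mathbb D$ with sources $(f_i\circ\psi)|\psi'|^2$. These sources lie in $L^q$ for some $q>1$, since $\Omega$ is a polygon.

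The Neumann and Green kernels of the disc are $-(2\pi)^{-1}(\log|z-w|\pm\log|1-z\bar w|)$. Their gradients in $z$ are bounded by $1/(\pi|z-w|)$. Put $Y=(|f_1|+|f_2|)\circ\psi$, and let $\mu$ and $\nu$ have densities $Y|\psi'|^2$ and $Y^2|\psi'|^2$. Then
$$\tilde X(z):=|X(\psi(z))|\,|\psi'(z)|\le C\int\frac{\mu(dw)}{|z-w|}\le C\int_0^1\mu(E(z,s))\frac{ds}{s^2}.$$
By (c), the support condition and Cauchy–Schwarz,
$$\mu(E(z,s))^2\le C\min\{b,R(z,s)\}^2\,\nu(E(z,s)).$$

*Step 3: summation over scales.* Let $\vartheta(R)=\min(R/b,b/R)^{\delta/2}$. By (a), the set of $s$ for which $R(z,s)$ lies in a given interval $[t,2t]$ has bounded measure for $ds/s$. Hence $\int_0^1\vartheta(R(z,s))\,ds/s\le C$. Cauchy–Schwarz now gives
$$\tilde X(z)^2\le C\int_0^1\frac{\min\{b,R(z,s)\}^2}{\vartheta(R(z,s))}\,\nu(E(z,s))\frac{ds}{s^3}.$$
Multiply by $d(\psi(z))^{-\delta}$ and integrate. By Fubini's theorem, (b) and (d),
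$$\int_\Omega d^{-\delta}|X|^2\le C\int\nu(dw)\int_0^1\frac{\min\{b,R(w,s)\}^2}{\vartheta(R(w,s))\,R(w,s)^{\delta}}\frac{ds}s.$$
Since $\delta\le1$, the fraction is at most $b^{2-\delta}\vartheta(R(w,s))$. The right side is therefore at most $Cb^{2-\delta}\nu(\mathbb D)$. □

Let $I_h$ be the projection onto $V_h$ of Scott and Zhang (1990), with each nodal value defined by a weighted average over an adjacent triangle. It is bounded on $L^\infty$. On a triangle, the $L^2$ norm of $\nabla(u-I_hu)$ is bounded both by $C\|\nabla u\|$ and by $Ch\|D^2u\|$, with these norms taken over the surrounding patch. Moreover,
$$\|u-I_hu\|\le Ch\|\nabla(u-I_hu)\|.\tag{4}$$
The constants depend only on $J$, because each patch consists of boundedly many shape-regular triangles connected through edges.

**Lemma A.2.** *Under Assumptions 1 and 2, let $0<\delta<\kappa_*$, $h\le b\le1$ and $u\in\mathcal D(A)$. Then*
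$$\int_\Omega d^{-\delta}|\nabla u|^2\le Cb^{-\delta}\big(\|\nabla u\|^2+b^2\|Au\|^2\big),\tag{5}$$
$$\|\nabla(u-I_hu)\|\le C(h/b)^{\delta/2}\,b^{-1}\|(1+b^2A)u\|.\tag{6}$$

*Proof.* For (5), only the region $\{d<b/(8J)\}$ needs attention. Cover it by discs $B(y_i,b/(4J))$ with $y_i\in\partial\Omega$, chosen so that their doubles have bounded overlap. Take smooth cutoffs $\chi_i$ equal to one on these discs, supported in their doubles, with $|\nabla\chi_i|\le C/b$.

Let $\Omega_i$ be a simply connected $J$-John polygon that agrees with $\Omega$ in $B(y_i,1/J)$. The two distance functions agree on the support of $\chi_i$. The field $\chi_i\nabla u$ satisfies the hypotheses of Lemma A.1 on $\Omega_i$, with
$$f_1=\chi_iAu-\nabla\chi_i\cdot\nabla u,\qquad f_2=-\nabla^\perp\chi_i\cdot\nabla u.$$
Summing over $i$ gives (5).

Interior regularity on the discs $B(x,d(x)/4)$ gives
$$\int_{d>h}|D^2u|^2\le C\int_{d>h/2}d^{-2}|\nabla u|^2+C\|Au\|^2.$$
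Use the first local bound for $I_h$ on triangles within distance $2h$ of the boundary, and the second on the others. This yields
$$\|\nabla(u-I_hu)\|^2\le Ch^\delta\int_\Omega d^{-\delta}|\nabla u|^2+Ch^2\|Au\|^2.$$
Now (6) follows from (5) and the identity $\|(1+b^2A)u\|^2=\|u\|^2+2b^2\|\nabla u\|^2+b^4\|Au\|^2$. □

## B Proof of Theorem 3.1

This appendix uses only Assumptions 1–3 and estimate (6), for exponents $\delta$ just below some $\kappa\in(0,2)$. For Theorem 3.1 we take $\kappa=\kappa_*$.

For $h\le b\le1$, define
$$a_b(u,w)=\int_\Omega\big(\nabla u\cdot\nabla w+b^{-2}uw\big),\qquad|w|_b^2=a_b(w,w),\qquad\|v\|_{h,b}=\|(1+b^2A_h)v\|.$$
Let $Q_b$ and $\Pi$ be the orthogonal projections onto $V_h$ for $a_b$ and for $L^2$, respectively. For $u\in\mathcal D(A)$,
$$(1+b^2A_h)Q_bu=\Pi(1+b^2A)u.\tag{7}$$
We write
$$g_b=Q_bg_0,\qquad e_b=g_0-g_b,\qquad\eta(b)=b^2+h^\delta b^{1-\delta/2}.$$

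**Lemma B.1.** *For $v\in V_h$,*
$$\|v\|_\infty\le Cb^{-1}\|v\|_{h,b}.\tag{8}$$
*Furthermore,*
$$\|g_0\|_\infty+\|g_b\|_\infty\le C,\qquad|e_b|_b\le Ch^{\delta/2},\qquad\|e_b\|+b^2\|A_hg_b\|\le C\eta(b).\tag{9}$$

*Proof.* A $J$-John domain satisfies $\|w-\bar w\|\le C\|\nabla w\|_{L^1}$, where $\bar w$ is the mean of $w$ (Bojarski, 1988). Applying this to $|w|^k$ and using induction on $k$ gives
$$\|w\|_{L^{2k}}^k\le C_k\|w\|\,\|w\|_{H^1}^{k-1}.$$
Thus $\|w\|_{L^{2k}}\le C_kb^{1/k}|w|_b$. Take $k\ge2/\delta$ and use the inverse inequality $\|v\|_\infty\le Ch^{-1/k}\|v\|_{L^{2k}}$. We obtain
$$\|v\|_\infty\le C(b/h)^{\delta/2}|v|_b,\qquad v\in V_h.\tag{10}$$

The case $k=2$ and Hölder's inequality give the Nash inequality $\|w\|^2\le C\|w\|_{L^1}\|w\|_{H^1}$. It implies $\|e^{-tA}\|_{L^2\to L^\infty}\le C\max(1,t^{-1/2})$ (Davies, 1989, Section 2.4). Integrating against $b^{-2}e^{-t/b^2}$ gives
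$$\|u\|_\infty\le Cb^{-1}\|(1+b^2A)u\|.\tag{11}$$
With $b=1$, this and the Poincaré inequality bound $g_0-\bar g_0$ uniformly. Since $\int e^{g_0}=1$ and $|\Omega|\asymp1$, both $\|g_0\|_\infty$ and $\|(1+A)g_0\|$ are bounded.

Apply (6) at the scales $b$ and $1$, and use (4). This gives
$$|u-I_hu|_b\le C\min\big\{(h/b)^{\delta/2}b^{-1}\|(1+b^2A)u\|,\ h^{\delta/2}\|(1+A)u\|\big\}.\tag{12}$$
In particular, $|e_b|_b\le Ch^{\delta/2}$. By (10),
$$\|Q_bu\|_\infty\le C\|u\|_\infty+C(b/h)^{\delta/2}|u-I_hu|_b.$$
For $u=g_0$, the second bound in (12) gives $\|g_b\|_\infty\le C$. For $u=(1+b^2A)^{-1}(1+b^2A_h)v$ we have $Q_bu=v$, and the first bound in (12), together with (11), gives (8).

Finally, let $u=b^2(1+b^2A)^{-1}e_b$. Orthogonality and (12) give
$$\|e_b\|^2=a_b(e_b,u-I_hu)\le Ch^{\delta/2}(h/b)^{\delta/2}\,b\,\|e_b\|.$$
By (7), $b^2A_hg_b=b^2\Pi Ag_0+\Pi e_b$. These two facts complete (9). □

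**Lemma B.2.** *Let $\lambda=b^4$. There is a random variable $Z\ge0$ with $EZ^2\le C/(nb^2)$ such that, whenever $Z+\eta(b)\le cb$,*
$$D_{sKL}(\hat g_\lambda,g_0)+\lambda\|A_h\hat g_\lambda\|^2\le C\{Z+\eta(b)\}^2.$$

*Proof.* Let $Z=\sup\{(P_n-P)v:\|v\|_{h,b}\le1\}$. By (8), an orthonormal basis $(v_k)$ for this norm satisfies $\sum_kv_k(x)^2\le Cb^{-2}$. The bound on $EZ^2$ follows.

For $v\in V_h$,
$$\begin{aligned}L(g_b+v)-L(g_b)={}&\int e^{g_b}(e^v-1-v)+\lambda\|A_hv\|^2\\&-(P_n-P)v+(e^{g_b}-e^{g_0},v)+2\lambda(A_hg_b,A_hv).\end{aligned}$$
If $\|v\|_{h,b}\le b$, then $v$ is bounded by (8). By (9), the expression is then at least
$$c\|v\|_{h,b}^2-C\{Z+\eta(b)\}\|v\|_{h,b}.$$
On the stated event this is positive when $\|v\|_{h,b}=b$. By convexity $\hat g_\lambda-g_b$ lies inside that sphere. Hence $\hat g_\lambda$ is bounded and $\|\hat g_\lambda-g_b\|_{h,b}\le C\{Z+\eta(b)\}$. The conclusion follows from (9). □

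To prove the theorem, take $\lambda_n=b^4$, where
$$b=n^{-\beta},\qquad\beta=\min\Big\{\frac\gamma2,\ \max\Big(\frac16,\frac{1-\kappa\gamma}{4-\kappa}\Big)\Big\}.\tag{13}$$
Then $h\le b$ and $\beta\le1/(4+\kappa)<1/4$, so $Z/b\to0$ in probability. Also $\eta(b)/b\le2b^{\delta/2}\to0$. Lemma B.2 therefore applies with probability tending to one.

In each of the three ranges of $\gamma$, substitution gives
$$n^{-1}b^{-2}+b^4+h^{2\kappa}b^{2-\kappa}\le3n^{-r(\kappa,\gamma)}.$$
Since $\eta(b)$ increases with $h$, we may evaluate it at $h=n^{-\gamma/2}$. Taking $\delta$ close to $\kappa$ proves the first assertion.

If $\gamma>\gamma_c(\kappa)$, choose $\delta<\kappa$ with $\gamma\ge\gamma_c(\delta)$. Then $b=n^{-1/6}$ and $\eta(b)\le2n^{-1/3}$, which proves the second. □

## C Proof of Theorem 3.2

Fix $0<\delta<\kappa_*<\delta'$. Let $\mathbb H$ be the upper half-plane, $H=\mathbb D\cap\mathbb H$ and $p=3i/4$.

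### C.1 Construction of the domains

We first turn a nearly extremal conformal map into a polygonal obstacle that can be iterated.

**Lemma C.1.** *There exist:*

- *a closed set $F\subset\overline{\mathbb H}\cap B(0,1/2)$ that meets $\mathbb R$ in a segment and is bounded by a simple polygonal curve with axis-parallel sides and dyadic vertices;*
- *maps $S_j(x)=x_j+\rho q_jx$ for $1\le j\le N$, where $x_j$ is dyadic, $q_j\in\{\pm1,\pm i\}$ and $\rho<1$ is a power of two;*
- *a number $\sigma\in(0,1]$,*

*with the following properties.*

*(i) The half-discs $S_jH$ have disjoint closures contained in $\frac12H$. They do not meet $F$, and their diameters lie in $\partial F$.*

*(ii) Every positive harmonic function $\xi$ on $U=H\setminus\big(F\cup\bigcup_jS_j(\frac12\overline H)\big)$ satisfies $\xi(S_jp)\ge\sigma\xi(p)$ for all $j$.*

*(iii) $N\sigma^2\ge\rho^{\delta'}$.*

*Proof. Step 1: a map into the half-plane.* For $\psi\in\mathcal S$, put $\Psi=i(20+1/\psi)/100$. The growth theorem and the maximum principle give $|1/\psi(z)-1/z|\le5$. It follows that:

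- $\Psi$ maps $\{1/4\le|z|<1\}$ into $\overline B(0.2i,0.09)$;
- $\Psi$ maps $\{\operatorname{Re}z>0,\ 1/70<|z|<1\}$ into $H$, and $|\Psi(1/55)-p|\le0.05$;
- as $t$ decreases from $1$, the curve $\Psi(-t)$ reaches $\mathbb R$ before it leaves $B(0,1/2)$.

*Step 2: choice of scales.* Consider the points $(1-2^{-k})\exp(ij2^{-k})$ with $k\ge4$ and $|j|2^{-k}\le\pi/4$. Let $N_{kl}$ count those of level $k$ at which
$$2^{-l-1}<2^{-k}|\Psi'|\le2^{-l}.$$
By Cauchy's estimate, only $l\ge0$ occurs. We claim that for every $\Lambda>0$ there are $\psi,k,l$ with
$$N_{kl}4^{-k}\ge\Lambda2^{-l\delta'}.\tag{14}$$

Suppose not, and take $\delta_1\in(\kappa_*,\delta')$. We have $|\Psi'|\le|\psi'|$ on $\{|z|\ge1/2\}$. So the contribution of the sector $|\arg z|\le\pi/4$ to $\mathcal I_{\delta_1}(\psi)$ is at most
$$C+C\sum_{k,l}N_{kl}4^{-k}2^{l\delta_1}\le C+C\sum_{k,l}\min\big(\Lambda2^{-l\delta'},\,C2^{-k}\big)\,2^{l\delta_1}.$$
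The last sum is finite and independent of $\psi$. Since $\mathcal S$ is invariant under rotations, this contradicts $\delta_1>\kappa_*$.

*Step 3: the obstacle.* Take $\psi,k,l$ as in (14), and let $z_1,\dots,z_N$ be the points counted. Put $s=2^{-k}$ and $\rho=c_12^{-l}$, where $c_1$ is a small absolute power of two. Form a tree in $\mathbb D$ from three parts:

- the arc $\{|z|=1-s/2,\ -\pi/4\le\arg z\le\pi\}$;
- a radial tooth from this arc to each $z_j$;
- the segment of the negative axis from the arc to the first point at which $\Psi$ is real.

Its image under $\Psi$ is a tree in $\frac12H$, apart from its root on $\mathbb R$.

By Koebe's theorems, the maps
$$\zeta\mapsto\rho^{-1}\big\{\Psi(z_j+\rho\zeta/\Psi'(z_j))-\Psi(z_j)\big\}$$
are within $Cc_1$ of the identity in $C^1(\overline B(0,10))$. So the discs $B(\Psi(z_j),5\rho)$ have preimages in the disjoint discs $B(z_j,s/4)$. Inside each of them, the image of the ray through $z_j$ is almost straight.

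Choose a dyadic point $x_j$ within $\rho/100$ of $\Psi(z_j)$. Choose $q_j$ so that $-iq_j$ makes an angle of at most $\pi/4$ with the direction in which the image of the tooth leaves $\Psi(z_j)$. Attach the rectangle $S_j([-1,1]\times[-1,0])$ to the image tree. End the tooth where, coming from the arc, it first meets this rectangle. That point is at distance at least $\rho/2$ from $S_j([-1,1])$.

Now approximate the tree by a tree with axis-parallel edges, and thicken it slightly, using dyadic coordinates. Together with the rectangles this gives $F$. The perturbation can be arbitrarily small. We can therefore ensure that (i) holds and that $U$ contains both the half-annuli $S_j(\mathbb H\cap\{1/2<|x|<4\})$ and $\Psi(W)$, where
$$W=\{\operatorname{Re}z>0,\ 1/70<|z|<1-2s\}.$$

*Step 4: Harnack chains.* Let $z_j'=(1-3s)z_j/|z_j|$. Apply Harnack's inequality to $\xi\circ\Psi$ in $W$, ending with a disc of radius $1/4$ tangent to the outer arc. This gives
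$$\xi(\Psi(z_j'))\ge cs\,\xi(\Psi(1/55))\ge cs\,\xi(p).$$
From $z_j'$, follow the ray outwards until its image meets $S_j(\{|x|=2\})$. This segment has length at most $2s$, and it stays at distance at least $cc_1s$ from the complement of $\Psi^{-1}(U)$. Its image ends near a point $S_j(2e^{i\theta})$ with $\pi/4\le\theta\le3\pi/4$. Continue to $S_jp$ within the half-annulus.

These last two chains lose only an absolute factor. Thus (ii) holds with $\sigma=c_2s$, where $c_2\le1$ is absolute. Taking $\Lambda=c_2^{-2}$ in (14) gives (iii). □

Fix these objects, and allow constants to depend on them. For a word $\mathbf j=j_1\cdots j_k$, write $S_{\mathbf j}=S_{j_1}\circ\cdots\circ S_{j_k}$ and $p_{\mathbf j}=S_{\mathbf j}p$. The empty word gives the identity. Define
$$\mathcal R=(-2,2)\times(0,2),\qquad F_m=\bigcup_{|\mathbf j|<m}S_{\mathbf j}F,\qquad\Omega^{(m)}=\mathcal R\setminus F_m.$$
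Each copy of $F$ is attached to its parent along one segment, so $\Omega^{(m)}$ is a simply connected polygon.

This polygon is the union of $\mathcal R\setminus\frac12\overline H$, the sets $S_{\mathbf j}U$ with $|\mathbf j|<m$, and the sets $S_{\mathbf j}H$ with $|\mathbf j|=m$. Each piece is similar to one of three Lipschitz domains. Join a point to the marked point $p_{\mathbf j}$ of its piece by a John curve in that piece. Then pass through the marked points of the successive ancestors, along scaled copies of fixed paths in $U$. At generation $k$, both the length of the path and its distance from the boundary have order $\rho^k$. Hence $\Omega^{(m)}$ is $J$-John with $J$ independent of $m$.

Let $2^{-k_0}\mathbb Z^2$ contain the vertices of $F$ and the points $x_j$. Given a small $h$, take $\Omega=\Omega^{(m)}$, where $m$ is the largest integer with $h\le2^{-k_0}\rho^m/100$. Then $\rho^m\asymp h$. Dyadic squares with diameter in $(h/2,h]$, cut along a diagonal, form a mesh satisfying Assumption 2. In what follows the mesh is any one that satisfies this assumption.

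### C.2 The log-density and its approximation

Let $\Phi=u+i\xi$ map $\mathbb H\setminus F_m$ conformally onto $\mathbb H$, with $\Phi(x)-x\to0$ at infinity. Then $|\Phi(x)-x|\le3/2$ (Lawler, 2005, Corollary 3.44). The maximum principle gives $\xi(x)\le\operatorname{Im}x$, and also $\xi(x)\ge\operatorname{Im}\{x+1/(4x)\}$ for $|x|>1/2$. In particular $\xi(p)\ge5/12$. Iterating Lemma C.1(ii), we get
$$c\,\sigma^{|\mathbf j|}\le\xi(p_{\mathbf j})\le1,\qquad|\mathbf j|<m.\tag{15}$$

Since $\xi$ vanishes on the boundary of $\mathbb H\setminus F_m$, its conjugate $u$ satisfies the weak Neumann condition there. Fix a smooth radial cutoff $\chi_*$ that equals one on $\{|x|\le1\}$ and vanishes on $\{|x|\ge3/2\}$. Set
$$g_0=a\chi_*u+\text{const},$$
with the constant chosen so that $\int e^{g_0}=1$. Then $g_0\in\mathcal D(A)$ and
$$Ag_0=-a(2\nabla\chi_*\cdot\nabla u+u\Delta\chi_*).$$
By reflection across $\mathbb R$, both $u$ and $\nabla u$ are uniformly bounded on the support of $\nabla\chi_*$. Assumption 3 therefore holds for a small absolute $a\in(0,1]$.

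**Lemma C.2.** *There are discs $B_{\mathbf j}\subset S_{\mathbf j}\overline B(p,1/100)$, for $|\mathbf j|=m-1$, such that every $v\in V_h$ satisfies*
$$\sum_{\mathbf j}\int_{B_{\mathbf j}}\min(|g_0-v|,1)^2\ge ch^{2+\delta'},\qquad\sum_{\mathbf j}\int_{B_{\mathbf j}}|\nabla(g_0-v)|^2\ge ch^{\delta'}.$$

*Proof.* Consider the holomorphic functions $\Theta$ on $H\setminus F$ such that
$$\Theta(p)=i,\qquad0<\operatorname{Im}\Theta(x)\le2|\Theta'(x)|\operatorname{dist}(x,F\cup\mathbb R).$$
They form a compact family for locally uniform convergence. No member has affine real part on a disc. Otherwise $\operatorname{Im}\Theta$ would be a nonzero affine function vanishing on a non-collinear part of the boundary.

It follows that, for each fixed $r_0>0$,
$$\int_B\min(|\operatorname{Re}\Theta-v|,1)^2\ge c\tag{16}$$
for all such $\Theta$, all affine $v$, and all discs $B\subset\overline B(p,1/100)$ of radius $r_0$. Indeed, along a sequence on which the integral tends to zero, the coefficients of $v$ must stay bounded. A convergent subsequence then gives a contradiction.

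By Koebe's quarter theorem, $\Theta=\{\Phi\circ S_{\mathbf j}-u(p_{\mathbf j})\}/\xi(p_{\mathbf j})$ belongs to the family when $|\mathbf j|=m-1$. A mesh triangle containing $p_{\mathbf j}$ lies in $S_{\mathbf j}\overline B(p,1/100)$. It contains a disc $B_{\mathbf j}$ of radius $r_0\rho^{m-1}$, with $r_0$ fixed, and every $v\in V_h$ is affine on this disc. By (15) and (16),
$$\int_{B_{\mathbf j}}\min(|g_0-v|,1)^2\ge ch^2\sigma^{2(m-1)}.$$
This remains true when a constant is added to $v$. The Poincaré inequality therefore bounds the gradient integral below by $c\sigma^{2(m-1)}$. Sum over the $N^{m-1}$ words and use Lemma C.1(iii). □

The next lemma shows that this error spreads to the scale $b$. We use the notation of Appendix B.

**Lemma C.3.** *If $b=\rho^k$ with $k\ge1$, and $(h/b)^{1-\delta/2}\le c\,h^{\delta'-\delta}$ for a sufficiently small $c$, then*
$$\|e_b\|\ge c\,h^{\delta'}b^{1-\delta/2}.$$

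*Proof.* The hypothesis forces $k\le m-2$. In this proof $\mathbf j$ ranges over words of length $k$. Put
$$G_{\mathbf j}=\Omega\cap S_{\mathbf j}(\tfrac34H),\qquad c_{\mathbf j}=g_0(p_{\mathbf j}),\qquad\mathcal E_{\mathbf j}=\int_{\Omega\cap S_{\mathbf j}H}|\nabla g_0|^2.$$
We have $d\le b$ on $\Omega\cap S_{\mathbf j}H$. Estimate (5), applied at scale $1$, therefore gives $\sum\mathcal E_{\mathbf j}\le Cb^\delta$.

On the half-annulus $S_{\mathbf j}(H\setminus\frac12\overline H)$, the function $g_0$ is harmonic and reflects evenly across the flat sides. Interior estimates give $|g_0-c_{\mathbf j}|^2\le C\mathcal E_{\mathbf j}$ on the semicircle of radius $3b/4$. The maximum principle with Neumann conditions extends this bound to $G_{\mathbf j}$. Thus
$$\sum_{\mathbf j}\int_{G_{\mathbf j}}\big(|\nabla g_0|^2+b^{-2}|g_0-c_{\mathbf j}|^2\big)\le Cb^\delta.\tag{17}$$
Since $|e_b|_b^2\le Ch^\delta$, the same estimate holds with $g_b$ in place of $g_0$ and the same constants $c_{\mathbf j}$.

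Let $\chi_0$ be a smooth radial function with values in $[0,1]$, equal to one for $|x|\le0.6$ and to zero for $|x|\ge0.7$. Define $\chi_{\mathbf j}=\chi_0\circ S_{\mathbf j}^{-1}$ on $G_{\mathbf j}$, and $\chi_{\mathbf j}=0$ elsewhere in $\Omega$. These cutoffs have zero normal derivative on $\partial\Omega$. Put
$$\chi=\sum\chi_{\mathbf j},\qquad z=\sum\chi_{\mathbf j}(g_0-c_{\mathbf j}),\qquad y=\sum\chi_{\mathbf j}(g_b-c_{\mathbf j}),$$
so that $\chi e_b=z-y$.

We have $z\in\mathcal D(A)$, and $Ag_0=0$ on each $G_{\mathbf j}$. By (17),
$$|a_b(e_b,z)|=|(e_b,(A+b^{-2})z)|\le Cb^{\delta/2-1}\|e_b\|.$$

Let $y_h$ be the nodal interpolant of $y$. Since $g_b$ is affine on each triangle, we have, triangle by triangle in $G_{\mathbf j}$,
$$|D^2y|\le C\big(b^{-1}|\nabla g_b|+b^{-2}|g_b-c_{\mathbf j}|\big).$$
The standard interpolation estimate and (17) give $|y-y_h|_b\le C(h/b)b^{\delta/2}$. By orthogonality,
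$$|a_b(e_b,y)|=|a_b(e_b,y-y_h)|\le Ch^\delta(h/b)^{1-\delta/2}.$$

Finally, $\chi=1$ on all the discs of Lemma C.2. Hence
$$\begin{aligned}ch^{\delta'}\le\int\chi|\nabla e_b|^2&\le a_b(e_b,\chi e_b)+Cb^{-1}\|e_b\|\,\|\nabla e_b\|\\&\le Cb^{\delta/2-1}\|e_b\|+Ch^\delta(h/b)^{1-\delta/2}.\end{aligned}$$
By hypothesis, the last term can be absorbed on the left. □

### C.3 The lower bound for all smoothing parameters

Write $\kappa=\kappa_*$, $\hat g=\hat g_\lambda$ and $\ell^2=D_{sKL}(\hat g,g_0)$. The function $x(e^x-1)$ is at least $cx^2$ for $|x|\le1$, and at least $c(|x|+|e^x-1|)$ otherwise. Since $g_0$ is bounded,
$$\int\min(|\hat g-g_0|,1)^2\le C\ell^2.\tag{18}$$
Split $\Omega$ according to whether $|\hat g-g_0|\le1$, and use (8). For $v\in V_h$ and $\max(h,\ell)\le b\le1$, this gives
$$|(\hat g-g_0,v)|+|(e^{\hat g}-e^{g_0},v)|\le C\big(\ell\|v\|+\ell^2\|v\|_\infty\big)\le C\ell\|v\|_{h,b}.\tag{19}$$

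If $\gamma\le2/(4+\kappa)$, then (18) and Lemma C.2 give $\ell^2\ge ch^{2+\delta'}$ for every sample and every $\lambda$. Taking $\delta'$ close to $\kappa$ proves the theorem in this case.

Now let $2/(4+\kappa)<\gamma<\gamma_c(\kappa)$. Take $b$ from (13), and put
$$\tau=n^{-r(\kappa,\gamma)/2}=n^{-1/2}b^{-1}=h^\kappa b^{1-\kappa/2},\qquad t=n^{\varepsilon/4}.$$
Each of $b$, $h/b$, $b^2/\tau$ and $\tau/b$ is a negative power of $n$. By decreasing $\varepsilon$, we may assume the same of $tb$ and $th/b$. Choose $\delta<\kappa<\delta'$ so close together that
$$h^{\delta-\delta'}\le t^{1/10},\qquad(th/b)^{1-\kappa/2}=o(h^{\delta'-\delta}).$$
Then $\eta(b)\le2t^{1/10}\tau$. We show that, with probability tending to one, no $\lambda$ satisfies
$$\ell<t^{-2}\tau.\tag{20}$$
This suffices, because $t^{-4}\tau^2=n^{-r(\kappa,\gamma)-\varepsilon}$.

*Case $\lambda\ge b^4$.* The penalty $\|A_h\hat g_\lambda\|$ is nonincreasing in $\lambda$, as one sees by adding the optimality inequalities for two values of $\lambda$. By Lemma B.2, with probability tending to one,
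$$\sup_{\lambda\ge b^4}\|A_h\hat g_\lambda\|\le Cb^{-2}t^{1/10}\tau.$$
Let $b_1\asymp b/t$ be a power of $\rho$. For large $n$, Lemma C.3 applies at this scale and gives
$$\|e_{b_1}\|\ge ct^{-1}h^{\delta'-\delta}\tau\ge ct^{-11/10}\tau.\tag{21}$$

Suppose that (20) holds, so that $\ell\le b_1$ for large $n$. By (7),
$$(1+b_1^2A_h)(g_{b_1}-\hat g)=\Pi(g_0-\hat g)+b_1^2\Pi Ag_0-b_1^2A_h\hat g.$$
Pair this with $(1+b_1^2A_h)^{-1}(g_{b_1}-\hat g)$, and apply (19) at scale $b_1$. We obtain
$$\|g_{b_1}-\hat g\|\le C\ell+b_1^2(1+\|A_h\hat g\|)\le Ct^{-19/10}\tau.$$
Since $e_{b_1}$ is bounded, (18) gives
$$\|e_{b_1}\|\le C\big\|\min(|e_{b_1}|,1)\big\|\le C\ell+C\|g_{b_1}-\hat g\|\le Ct^{-19/10}\tau.$$
This contradicts (21) for large $n$.

*Case $\lambda<b^4$.* Put $b_2=tb$. Let $\mathcal W$ be the span of the eigenvectors of $A_h$ with eigenvalue at most $b_2^{-2}$. The domain contains a disc of fixed radius. In that disc we can place $cb_2^{-2}$ well separated cone functions of radius $Cb_2$, whose nodal interpolants have Rayleigh quotient at most $b_2^{-2}$. By the min-max principle, $\dim\mathcal W\ge cb_2^{-2}$.

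Let $Y_i\in\mathcal W$ represent the functional $v\mapsto v(X_i)-Pv$, where $X_i$ is the $i$th observation, and let $\Sigma$ be its covariance. By (8), $\|Y_i\|\le C/b_2$. Because the density is bounded above and below, $\|\Sigma\|\le C$ and $\operatorname{tr}\Sigma\ge c(\dim\mathcal W-1)$.

The variable $\|n^{-1/2}\sum_iY_i\|^2$ has mean $\operatorname{tr}\Sigma$, and its variance is at most
$$2\operatorname{tr}\Sigma^2+n^{-1}E\|Y_1\|^4\le C\operatorname{tr}\Sigma.$$
By Chebyshev's inequality, with probability tending to one there is $v\in\mathcal W$ with $\|v\|=1$ and
$$(P_n-P)v\ge cn^{-1/2}b_2^{-1}=c\tau/t.\tag{22}$$
This event does not depend on $\lambda$.

The first-order condition for (1) can be written as
$$(P_n-P)v=(e^{\hat g}-e^{g_0},v)+2\lambda\big\{(\hat g-g_0,A_h^2v)+(e_{b_2},A_h^2v)+(A_hg_{b_2},A_hv)\big\}.$$
Here $\|v\|_{h,b_2}\le2$, $\|A_hv\|\le b_2^{-2}$ and $\|A_h^2v\|_{h,b_2}\le2b_2^{-4}$. If (20) holds, then (9) and (19) bound the right side by
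$$C\ell+Ct^{-4}\eta(b_2)\le C\ell+Ct^{-2}\eta(b)\le Ct^{-19/10}\tau.$$
This contradicts (22) for large $n$. □

## D Proof of Theorem 3.3

Let $0<\delta<\kappa_*$. The integral means of $|\psi'|^{-\delta}$ increase with the radius $s$. Finiteness of $\mathcal I_\delta(\psi)$ therefore forces them to be $O((1-s)^{\delta-1})$. Hence $\delta+\mathsf B(-\delta)\le1$.

For the converse we must pass from the supremum in (2) to a single bounded map. Let $\delta'>\kappa_*$, and use the construction of Appendix C.1. The component of $\mathcal R\setminus\overline{\bigcup_mF_m}$ containing $p$ is bounded and simply connected, and it contains every $S_{\mathbf j}U$. Let $\phi$ map it conformally onto $\mathbb D$ with $\phi(3i/2)=0$, and let $\psi=\phi^{-1}$.

Apply Lemma C.1(ii) repeatedly to $-\log|\phi|$. With Harnack's inequality this gives $1-|\phi|\ge c\sigma^{|\mathbf j|}$ on the disjoint discs $S_{\mathbf j}B(p,1/8)$. On these discs $d\le\rho^{|\mathbf j|}$, and $|\phi'|\asymp(1-|\phi|)/d$. Consequently,
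$$\mathcal I_{\delta'}(\psi)\asymp\int d^{-\delta'}|\phi'|^2\ge c\sum_{k\ge0}\big(N\sigma^2\rho^{-\delta'}\big)^k=\infty.$$
This forces $\delta'+\mathsf B(-\delta')\ge1$.

On $[0,\infty)$, the function $\kappa\mapsto\mathsf B(-\kappa)$ is convex by Hölder's inequality and satisfies $0\le\mathsf B(-\kappa)\le\kappa$. So $\kappa+\mathsf B(-\kappa)$ is continuous and strictly increasing, and it equals one exactly at $\kappa_*$.

The bound $\mathsf B(-\kappa_*)\le\kappa_*^2/4$ gives $\kappa_*\ge2\sqrt2-2$. The distortion bound $|\psi'(z)|\ge c(1-|z|)$ gives
$$0.127\le\mathsf B(-1)\le\mathsf B(-\kappa_*)+1-\kappa_*=2(1-\kappa_*),$$
so $\kappa_*\le0.9365$. Substituting in $\gamma_c$ completes the proof. □

## E Proof of Theorem 3.4

Put $\kappa=2\pi/\omega\in(1,2)$, and let $1/2<s<\pi/\omega$. By the regularity theorem for the Neumann problem on a polygon, $(1+A)^{-1}$ maps the dual of $H^{1-s}(\Omega)$ boundedly into $H^{1+s}(\Omega)$ (Dauge, 1988, Section 23). By interpolation, $H^{1-s}(\Omega)$ is the domain of $(1+A)^{(1-s)/2}$. Hence, for $h\le b\le1$,
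$$\|\nabla(u-I_hu)\|\le Ch^s\|u\|_{H^{1+s}}\le Ch^s\|(1+A)^{(1+s)/2}u\|\le C(h/b)^sb^{-1}\|(1+b^2A)u\|.$$
This is (6) with $\delta=2s$, so Appendix B gives the upper bounds.

For the lower bound, use polar coordinates $(|x|,\theta)$ at the corner, with $0<\theta<\omega$. Let $\chi_*$ be a smooth radial cutoff that equals one near the corner and is supported where $\Omega$ coincides with the sector. For small $a>0$, the function
$$g_0=a\chi_*|x|^{\pi/\omega}\cos(\pi\theta/\omega)+\text{const}$$
satisfies Assumption 3.

A mesh triangle at the corner contains a disc $B$ of radius $h/J$, within distance $h$ of the corner. The homogeneous function $|x|^{\pi/\omega}\cos(\pi\theta/\omega)$ is not affine on any disc. Rescaling by $h$ and arguing by compactness as in (16), we obtain, for all $v\in V_h$,
$$\int_B\min(|g_0-v|,1)^2\ge ch^{2+\kappa},\qquad\int_B|\nabla(g_0-v)|^2\ge ch^\kappa.$$
These bounds replace Lemma C.2 for every $\delta'>\kappa$.

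In the proof of Lemma C.3, replace the sets $G_{\mathbf j}$ by the single sector of radius $3b/4$ at the corner, and $c_{\mathbf j}$ by the value of $g_0$ at the corner. The radial cutoff again has zero normal derivative. The left side of (17) is at most $Cb^\kappa\le Cb^\delta$ by direct integration. The rest of that proof is unchanged, so its conclusion holds for every small $b$ that satisfies the stated inequality.

Appendix C.3 uses only these two lemmas, Appendix B and the condition $0<\kappa<2$. It therefore gives the lower bound with $\kappa=2\pi/\omega$. □
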